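\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,geometry}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Order reduction at abnormal minimizers]{Order reduction of variational integrators at abnormal minimizers of floating mechanical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Variational integrators preserve momentum maps, which makes them a natural choice for the optimal control of free-floating mechanical systems. If the whole final state of such a system is prescribed, the conservation of its center of mass makes every trajectory abnormal. We measure the resulting loss of accuracy for the symplectic partitioned Runge--Kutta and symplectic Galerkin methods with Gauss, Radau or Lobatto nodes. The cost is the control effort, the shape variables are fully actuated and have constant inertia, and the discrete velocities are subject to a fixed bound. For generic data, the error in the optimal cost is at least $ch^{\rho^+}$. For methods of polynomial degree at least three it is at most $Ch^{\rho^-}$, and each of the two explicit exponents is attained on an open set of data. For the Gauss Runge--Kutta method of order $2s\ge6$ they are $2s-4$ and $4s/3+O(1)$, while its versions of order two and four generically miss the optimal cost in the limit. The discrete multipliers, when they exist, generically diverge.
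\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A maneuver of a mechanical system is usually specified by its initial and its final state. A direct method replaces the equations of motion by a numerical scheme, imposes both states on the discrete trajectory, and minimizes the discrete cost. One then expects the solution to be as accurate as the scheme, and the multipliers of the discrete problem to approximate the costate. The second property is known as the Covector Mapping Principle (CMP).

For a free final state, error estimates are given in \cite{Ha00} for Runge--Kutta methods and in \cite{ObJuMa11} for variational integrators of symplectic partitioned Runge--Kutta (spRK) type. Results with final constraints, such as those of \cite{MaBuMa98}, rely on a controllability assumption. Campos, Ober-Bl\"obaum and Tr\'elat \cite{CaObTr15} consider spRK methods together with a second family, the symplectic Galerkin (sG) methods. Again for a free final state, they give a convergence theorem and show that discretization and dualization commute. In their concluding section they single out abnormal minimizers as the obstacle to final constraints, and leave open whether the CMP survives in their presence.

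Abnormal minimizers are absent under generic assumptions \cite{ChJeTr08}, but a conservation law produces them for all admissible boundary conditions. It is known that invariants make boundary constraints degenerate; see \cite{GrZa18} for periodic problems. Recently, suboptimal landing trajectories have been traced to a drift of the quaternion norm \cite{ShGoAcDj26}. That invariant is quadratic, so Gauss methods remove the drift. It is also known that, on a fixed mesh, an optimizer may manipulate the integration error \cite{HaDeDi25}. To our knowledge, the effect of these mechanisms on the order of convergence has not been determined.

We study free-floating systems, described as usual by the position of a base point and by shape variables. A variational integrator conserves their linear momentum exactly, but it lets the center of mass drift by a quadrature error. The final constraint forces the optimizer to cancel this drift, and doing so costs far more than the size of the drift suggests. We minimize the control effort for fully actuated shape variables with constant inertia. We use Gauss, Radau or Lobatto nodes and a fixed bound on the discrete velocities. In this setting there are two main results.
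\begin{enumerate}
\item For generic data, the order of the optimal cost is at most an explicit number $\rho^+$ (Theorem~\ref{thm:lower}). For methods of degree at least three it is at least an explicit number $\rho^-$ (Theorem~\ref{thm:upper}), and both values occur on open sets of data (Theorem~\ref{thm:sharp}). The Gauss spRK methods give the following values.
\[
\begin{array}{l|cccccc}
\text{classical order}&2&4&6&8&10&12\\ \hline
\text{best generic order }\rho^+&0&0&2&4&6&8\\
\text{worst generic order }\rho^-&&&1/2&7/3&3&9/2
\end{array}
\]
For a planar rigid body, the midpoint rule converges to a different variational problem, which we identify (Theorem~\ref{thm:limit}).
\item For generic data, the discrete multipliers diverge whenever they exist, at least like $h^{-4}$ for most of the methods (Theorem~\ref{thm:dual}). Thus the CMP does not extend to abnormal minimizers, even to those which also have a normal lift.
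\end{enumerate}
For Gauss spRK methods, the lower bound on the control error extends to variable inertia, potentials and underactuation (Proposition~\ref{prop:general}).

Section~\ref{sec:ocp} describes the systems and the control problem. Section~\ref{sec:discrete} reduces the discrete problem to that of a free particle with one additional constraint. The primal variables are analyzed in Section~\ref{sec:primal} and the dual ones in Section~\ref{sec:dual}. Section~\ref{sec:conclusion} lists the questions that remain open.

\section{Optimal control for floating systems}\label{sec:ocp}

\subsection{Lagrangian dynamics}
Let $q=(x,y)\in\bbR^m\times\bbR^n$. Here $y$ is the position of a base point and $x$ collects the \emph{shape variables}, such as attitude and joint angles. The center of mass is
\[ z=y+\phi(x), \]
where $\phi\colon\bbR^m\to\bbR^n$ is smooth. For unit total mass and constant, normalized shape inertia, the Lagrangian and the control force are
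\begin{equation}\label{eq:L}
L(q,\dot q)=\tfrac12|\dot x|^2+\tfrac12|\dot y+\phi'(x)\dot x|^2,\qquad F=(u,0),\quad u\in\bbR^m.
\end{equation}
This Lagrangian is regular. The momenta are $p_y=\dot z$ and $p_x=\dot x+\phi'(x)^Tp_y$, and the equations of motion are $\ddot x=u$, $\ddot z=0$.

\begin{example}[Planar rigid body]\label{ex:body}
Let a rigid body in the plane $\bbR^2=\mathbb C$ be driven by a torque $u$. If $x$ is its angle and $y$ is a material point at distance $\ell>0$ from the center of mass, we obtain \eqref{eq:L} with $\phi(x)=\ell\ee^{\ii x}$.
\end{example}

\subsection{Optimal control problem}
We prescribe $x$ and $\dot x$ at $t=0$ and $t=1$, and require $z=\dot z=0$ at both times. This defines two states $(q^0,p^0)$ and $(q^1,p^1)$.

\begin{problem}[Minimal effort]\label{prob:ocp}
Minimize $J=\frac12\int_0^1|u|^2\dt$ among the trajectories of \eqref{eq:L} which join $(q^0,p^0)$ to $(q^1,p^1)$.
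\end{problem}

Every trajectory issued from $(q^0,p^0)$ has $z\equiv0$. Hence the solution is unique: $\bar x$ is the cubic polynomial with the given boundary values, and $\bar u=\ddot{\bar x}$ is affine. We denote its cost by $\bar J$.

The solution has a normal lift, inherited from the problem for $x$ alone. It is also abnormal. Indeed, for $\mu\ne0$ the function $\mu\cdot(z-tp_y)$ is conserved under every control, so its differential solves the adjoint equation with zero cost multiplier and annihilates the control directions.

By \emph{data} we mean the map $\phi$ and the boundary values of $(x,\dot x)$. They carry the topology of $C^\infty(\bbR^m,\bbR^n)\times\bbR^{4m}$, with locally uniform convergence of derivatives. \emph{Generic} means valid on an open dense set.

\section{Discretization}\label{sec:discrete}

\subsection{The spRK and sG methods}
Let $(c_i,b_i)_{i=1}^s$ be a Gauss, Radau or Lobatto rule on $[0,1]$. We take $s\ge2$, and also allow $s=1$ for the Gauss spRK method, which is then the midpoint rule. The weights are positive. If $\nu$ is the order of the rule, its Peano kernel has a constant sign \cite[Sections 2.7 and 4.3]{DaRa84}:
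\begin{equation}\label{eq:peano}
\int_0^1f\dt-\sum_ib_if(c_i)=\kappa\int_0^1Gf^{(\nu)}\dt,\qquad \kappa\ne0,\quad G\ge0,\quad\int_0^1G\dt=1,
\end{equation}
with $G$ bounded. We extend $G$ periodically and set $G_h(t)=G(t/h)$, so that $G_h\to1$ weakly as $h\to0$.

Let $h=1/N$, $t_k=kh$ and $t_i^k=t_k+c_ih$. We write $\langle f,g\rangle_h=h\sum_{k,i}b_if(t_i^k)\cdot g(t_i^k)$, and $\|\cdot\|_h$ for the associated norm. Values and derivatives of piecewise smooth functions are always taken from within the step under consideration.

Let $\calP$ be the space of polynomials of degree at most $s$ for spRK, and at most $s-1$ for sG. A \emph{discrete trajectory} consists of a continuous curve $q$ that belongs to $\calP$ on each step, momenta $p_k$ and controls $U_i^k$, such that
\begin{equation}\label{eq:scheme}
h\sum_ib_i\Big[\Big(\frac{\partial L}{\partial q}+F\Big)\cdot\delta q+\frac{\partial L}{\partial\dot q}\cdot\delta\dot q\Big](t_i^k)=p_{k+1}\cdot\delta q(t_{k+1})-p_k\cdot\delta q(t_k)
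\end{equation}
for all $k$ and all $\delta q\in\calP$. These are the methods of \cite[Section 3.2]{CaObTr15}. The sG equations given there arise by testing with the Lagrange polynomials, and the spRK equations by testing with their primitives and with constants.

Table~\ref{tab} assigns to each method a \emph{degree} $d$, whose meaning is given by Lemma~\ref{lem:free}. In every case
\begin{equation}\label{eq:range}
2d\le\nu+1\le2d+3.
\end{equation}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|l|}
\hline
method&$d$&$\nu$&classical order&$\rho^+$\\ \hline
spRK, Gauss&$s$&$2s$&$2s$&$2s-4$\\
spRK, Radau&$s$&$2s-1$&$2s-1$&$2s-4$\\
spRK or sG, Lobatto&$s-1$&$2s-2$&$2s-2$&$2s-6$\\
sG, Radau&$s-1$&$2s-1$&$2s-2$&$2s-6$, but $1/3$ for $s=3$\\
sG, Gauss&$s-1$&$2s$&$2s-2$&$2s-6$, but $1/3$, $7/3$ for $s=3,4$\\ \hline
\end{tabular}
\medskip
\caption{The classical orders are those of \cite[Table 1]{CaObTr15}; see also \cite{ObVe21}. The exponent $\rho^+$ is defined in \eqref{eq:rho}. Negative entries are to be read as $0$.}\label{tab}
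\end{table}

\subsection{Discrete optimal control problem}
Fix $K>\max|\dot{\bar x}|$.

\begin{problem}[Discrete minimal effort]\label{prob:docp}
Minimize $J_h=\frac12\|U\|_h^2$ among the discrete trajectories which join $(q^0,p^0)$ to $(q^1,p^1)$ and satisfy $|\dot x|\le K$ on $[0,1]$.
\end{problem}

Such trajectories are called \emph{feasible}. If there is one, the minimum $\bar J_h$ is attained, by compactness. The bound $K$ serves to exclude spurious roots of the implicit sG equations. For spRK methods, the two lemmas below show that a bound on the cost already implies a bound on $\dot x$.

From now on $h$ is small, and $c,C>0$ denote constants which may depend on the data, the method and $K$, but not on $h$.

\subsection{Reduction to a free particle}

\begin{lemma}\label{lem:free}
Consider \eqref{eq:scheme} for the Lagrangian $\frac12|\dot x|^2$ with nodal forces $W_i^k$.
\begin{enumerate}
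\item[(a)] Each step has a unique solution. There are fixed polynomials $\Lambda_i$ of degree at most $d$ such that
\[ x(t_k+\tau h)=x(t_k)+\tau hp_k+h^2\sum_i\Lambda_i(\tau)W_i^k,\qquad p_{k+1}=p_k+h\sum_ib_iW_i^k. \]
\item[(b)] Every $C^1$ piecewise polynomial $x$ of degree at most $d$ is a solution, with $W=\ddot x$ and $p_k=\dot x(t_k)$.
\item[(c)] Componentwise, $p_N=p_0+\langle W,1\rangle_h$ and $x(1)=x(0)+p_N-\langle W,t\rangle_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Test functions $\eta$ with $\eta(t_{k+1})=0$ give $\sum_ib_i(\dot x-p_k)\cdot\dot\eta=-\sum_ib_iW\cdot\eta$. The quadrature defines a scalar product on polynomials of degree at most $s-1$, so these equations determine $\dot x$. Constant test functions determine $p_{k+1}$, and scaling gives the formulas in (a).

The bound on the degree needs a proof only for the Lobatto spRK method. Let $\omega$ be the monic polynomial of degree $s$ vanishing at the nodes, which include both ends of the step. Testing with $\omega$ shows that $\dot x$ is orthogonal to $\dot\omega$. The rule integrates $\partial_t(f\omega)$ exactly when $\deg f\le s-2$, so all such $f$ are orthogonal to $\dot\omega$ as well. Hence $\deg\dot x\le s-2$.

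Part (b) holds because, in each row of Table~\ref{tab}, the rule integrates $\partial_t(\dot x\cdot\eta)$ exactly. For (c), test with $1$ and $t$ and sum over the steps.
\end{proof}

By (c), exactly one affine force $\bar u_h$ steers the discrete free particle between the prescribed values of $(x,p_x)$. It equals $\bar u$ if $\nu\ge3$. If $\nu=2$, then $d=1$ and $\bar u_h=\bar u+O(h^2)$. Its trajectory $\bar x_h$ satisfies
\begin{equation}\label{eq:ref}
\bar x_h^{(j)}=\bar x^{(j)}+O(h),\qquad0\le j\le d.
\end{equation}
Indeed, $\bar x_h=\bar x$ for $d\ge3$, by (b). For $d\le2$ the estimate follows from (a), since (b) gives $\sum_i\Lambda_i''=1$ when $d=2$.

We write a general force and its trajectory as
\[ W=\bar u_h+w,\qquad x=\bar x_h+\xi. \]
The final conditions on $(x,p_x)$ hold if and only if $w$ lies in the space $\mathcal N_h$ of nodal vectors orthogonal to all affine functions. Let $e(t)$ be the maximum of $|\ddot\xi|$ over the step containing $t$. Lemma~\ref{lem:free}(a) and Markov's inequality give
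\begin{equation}\label{eq:stab}
\sup(|\xi|+|\dot\xi|)\le C\|w\|_h,\qquad\int_0^1e^2\dt\le C\|w\|_h^2,\qquad|\xi^{(j)}|\le Ch^{2-j}e\quad(j\ge2).
\end{equation}

Let $[\sigma^j]$ denote the $j$-th Taylor coefficient at $\sigma=0$. We define
\[ B_t(x)=[\sigma^{\nu+1}]\,\phi\Big(\sum_{j=0}^d\frac{x^{(j)}(t)}{j!}\sigma^j\Big),\qquad E(x)=\int_0^1B_t(x)\dt,\qquad D_h(x)=\int_0^1G_hB_t(x)\dt. \]
For piecewise polynomials of degree at most $d$, we have $(\nu+1)!\,B_t(x)=\partial_t^{\nu+1}\phi(x(t))$.

\begin{lemma}\label{lem:reduce}
The discrete trajectories of \eqref{eq:L} issued from $(q^0,p^0)$ are smoothly parametrized by $W$. The pair $(x,p_x)$ is the free particle trajectory with force $W$, and
\begin{equation}\label{eq:drift}
U=W-R,\qquad p_y=0,\qquad z(1)=\kappa(\nu+1)!\,h^\nu D_h(x).
\end{equation}
Here $R=0$ for spRK, and $R=R(x)$ is given by \eqref{eq:R} for sG. In particular, the trajectory is feasible if and only if $|\dot x|\le K$, $w\in\mathcal N_h$ and $D_h(x)=0$.
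\end{lemma}

\begin{proof}
Take $\delta q=(0,\upsilon)$ in \eqref{eq:scheme}. Constant $\upsilon$ shows that $p_y$ remains zero. The other equations then state that, on each step, the nodal values of $\dot z=\dot y+\partial_t\phi(x)$ are orthogonal to all $\dot\upsilon$. This determines $y$ from $x$. For spRK it gives $\dot z=0$ at the nodes. For sG it gives $\dot z=\Pi\,\partial_t\phi(x)$, where $\Pi$ projects nodal vectors orthogonally onto the complement of the polynomials of degree at most $d-1$.

In both cases $\sum_ib_i\dot z(t_i^k)=0$. The rule integrates $\dot y$ exactly, so $z(t_{k+1})-z(t_k)$ is the quadrature error of $\partial_t\phi(x)$. Now \eqref{eq:peano} gives the formula for $z(1)$.

For $\delta q=(\eta,0)$, the bracket in \eqref{eq:scheme} is $\dot x\cdot\dot\eta+U\cdot\eta+\dot z\cdot\partial_t(\phi'(x)\eta)$. The last term vanishes for spRK. For sG, $\eta$ is determined by its nodal values, so on each step there is a unique nodal vector $R$ with
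\begin{equation}\label{eq:R}
\sum_ib_iR_i\cdot\eta(t_i^k)=\sum_ib_i\big(\Pi\,\partial_t\phi(x)\big)_i\cdot\big(\Pi\,\partial_t(\phi'(x)\eta)\big)_i\qquad\text{for all }\eta\in\calP.
\end{equation}
What remains are the free particle equations with force $U+R$.
\end{proof}

For a quantity $f$ depending on $w$, we write $f^\bullet=\frac{\mathrm d}{\mathrm d\tau}f(\tau w)|_{\tau=1}$.

\begin{lemma}\label{lem:est}
If $|\dot x|\le K$ and $w\in\mathcal N_h$, then
\begin{subequations}
\begin{gather}
\tfrac14\|w\|_h^2-Ch^{2d}\le J_h-\bar J\le\|w\|_h^2+Ch^{2d},\label{eq:cost}\\
\|U-\bar u-w\|_h\le C(h^d+h^2\|w\|_h),\label{eq:control}\\
J_h^\bullet\ge\tfrac12\|w\|_h^2-Ch^{2d},\qquad|D_h^\bullet|\le C\big(1+(h^{4-2d}+h^{4-\nu})\|w\|_h^2\big).\label{eq:radial}
\end{gather}
\end{subequations}
\end{lemma}

\begin{proof}
Let $f$ be $\phi$ or $\phi'$. In Fa\`a di Bruno's formula for $\partial_t^jf(x)$, split each derivative of $x$ of order at least two according to $x=\bar x_h+\xi$. Each resulting term is a bounded coefficient times $l\ge0$ derivatives of $\xi$, whose orders lie in $[2,d]$ and add up to at most $j$. The operation $\bullet$ produces terms of the same kind, since $\xi$ and $\dot\xi$ are bounded.

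By \eqref{eq:stab}, such a term is $O(h^{2l-\min(ld,j)}e^l)$. The bound on $\dot x$ and Markov's inequality give $he\le C$. Therefore $\partial_t^jf(x)$ and $\partial_t^jf(x)^\bullet$ are bounded by
\begin{equation}\label{eq:three}
Ch^{1-j}\ \ (j\ge1),\qquad C(1+h^{2-d}e)\ \ (j\le d+1),\qquad C\big(1+(h^{4-2d}+h^{4-\nu})e^2\big)\ \ (j=\nu+1).
\end{equation}
The last bound yields the estimate of $D_h^\bullet$.

For sG, Taylor's formula gives $|\Pi g|\le Ch^d\sup|g^{(d)}|$ on each step. So the right-hand side of \eqref{eq:R} is bounded by
\[ Ch^{2d}\sup|\partial_t^{d+1}\phi(x)|\;\sup|\partial_t^{d+1}(\phi'(x)\eta)|. \]
By \eqref{eq:three}, the first supremum is $O(1+h^{2-d}e)$, and so is the second when $\eta=\bar u_h$. For general $\eta$, the second is $O(h^{-d}\max_i|\eta(t_i^k)|)$, by Leibniz's rule, the first bound in \eqref{eq:three} and $\eta^{(d+1)}=0$. The same reasoning applies to $R^\bullet$. Thus, with $\epsilon=h^d+h^2\|w\|_h$,
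\[ \|R\|_h+\|R^\bullet\|_h\le C\epsilon,\qquad|\langle R,\bar u_h\rangle_h|+|\langle R^\bullet,\bar u_h\rangle_h|\le C\epsilon^2. \]
These bounds are trivial for spRK, and they give \eqref{eq:control}. Since $w\perp\bar u_h$, we have
\[ J_h=\tfrac12\|\bar u_h\|_h^2-\langle R,\bar u_h\rangle_h+\tfrac12\|w-R\|_h^2,\qquad J_h^\bullet=-\langle R^\bullet,\bar u_h\rangle_h+\langle w-R,w-R^\bullet\rangle_h. \]
As $\frac12\|\bar u_h\|_h^2=\bar J+O(h^{2d})$, the remaining estimates follow from Young's inequality.
\end{proof}

\begin{remark}\label{rem:drop}
If the final condition on $y$ is dropped, then $w=0$ is allowed and the error in the optimal cost is $O(h^{2d})$. For spRK methods with $\nu\ge3$ it is zero. The losses found below are thus due to a condition that every exact trajectory satisfies once $x(1)$ is fixed.
\end{remark}

\section{Order of convergence of the primal variables}\label{sec:primal}

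Write $\nu+1=3I+r$ with $r\in\{0,1,2\}$. The two exponents are
\begin{equation}\label{eq:rho}
\rho^+=\begin{cases}0,&d=1,\\2d-4,&d\ge2,\ 3d>\nu+1,\\2d-4+\frac13,&d\ge2,\ 3d\le\nu+1,\end{cases}\qquad\quad\rho^-=2I-4+\frac1{3-r}\quad(d\ge3).
\end{equation}
If $d\ge3$, then \eqref{eq:range} gives $2\le I\le d$, and $I<d$ when $r\ge1$. Both exponents are less than $2d$.

The proofs share one expansion. Put $a_j(t)=\xi^{(j)}(t)/j!$. By \eqref{eq:stab},
\begin{equation}\label{eq:aj}
\int_0^1|a_j|^2\dt+h\sup|a_j|^2\le Ch^{4-2j}\|w\|_h^2,\qquad2\le j\le d.
\end{equation}
Given $2\le j_0\le d$, split the Taylor polynomial of $x$ at $t$ as $X(\sigma)+A(\sigma)$, with $A(\sigma)=\sum_{j\ge j_0}a_j\sigma^j$. Then
\begin{equation}\label{eq:expand}
B_t(x)=\sum_{l\ge0}\frac1{l!}\,[\sigma^{\nu+1}]\;\phi^{(l)}(X(\sigma))[A(\sigma),\dots,A(\sigma)].
\end{equation}
This is a polynomial in $a_{j_0},\dots,a_d$, in which a monomial $a_{j_1}\cdots a_{j_l}$ occurs only if $j_1+\dots+j_l\le\nu+1$.

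Suppose that $a_0,\dots,a_{j_0-1}$ tend to zero uniformly as $h\to0$. By \eqref{eq:stab} and \eqref{eq:aj}, this holds in particular if $\|w\|_h=o(h^{j_0-2})$. Then, by \eqref{eq:ref}, the coefficients of the polynomial converge uniformly to those obtained when $X$ is the Taylor polynomial of degree $d$ of $\bar x$. In particular, its constant term contributes $E(\bar x)+o(1)$ to $D_h(x)$.

\begin{theorem}[Lower bound]\label{thm:lower}
Consider any method of Table~\ref{tab}, and assume that $E(\bar x)\ne0$. For small $h$, every feasible trajectory of Problem~\ref{prob:docp} satisfies
\[ J_h-\bar J\ge ch^{\rho^+},\qquad\|U-\bar u\|_h\ge ch^{\rho^+/2},\qquad\|w\|_h\ge ch^{\rho^+/2}. \]
\end{theorem}

\begin{proof}
By \eqref{eq:cost} and \eqref{eq:control}, it suffices to prove the last inequality. Suppose that $\|w\|_h^2=o(h^{\rho^+})$ along a sequence of feasible trajectories with $h\to0$. We show that $D_h(x)\to E(\bar x)$, which contradicts $D_h(x)=0$.

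If $d=1$, this follows from the uniform convergence of $(x,\dot x)$. If $d\ge2$, use \eqref{eq:expand} with $j_0=d$. By \eqref{eq:range}, the degree in $a_d$ is at most three, and it is at most two if $3d>\nu+1$. The linear and quadratic terms do not contribute in the limit, since $\int|a_d|^2\to0$ by \eqref{eq:aj}. If $3d\le\nu+1$, then \eqref{eq:aj} gives $\int|a_d|^2=o(h^{1/3})$ and $\sup|a_d|=o(h^{-1/3})$, so that $\int|a_d|^3\to0$ as well.
\end{proof}

To cancel the drift we use perturbations supported on three steps. For $2\le j\le d$, let $\beta_j\in C^1(\bbR)$ be the function supported on $[0,3]$ which equals $\tau^j$ on $[0,1]$ and is quadratic on $[1,2]$ and on $[2,3]$. On these intervals, $\beta_j^{(j)}/j!$ takes the values $(1,0,0)$ if $j\ge3$, and $(1,-2,1)$ if $j=2$. For $\tau\in(0,1)$ put
\[ \beta_{j,\tau}(t)=h^j\beta_j\big(t/h-\lfloor\tau/h\rfloor\big). \]
By Lemma~\ref{lem:free}(b), any linear combination $\xi$ of these functions comes from the force $w=\ddot\xi\in\mathcal N_h$. Moreover $\|\ddot\beta_{j,\tau}\|_h^2\le Ch^{2j-3}$.

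\begin{theorem}[Upper bound]\label{thm:upper}
Let $d\ge3$, and assume that the vectors $\phi'''(\bar x(t))[v,v,v]$, for $t\in[0,1]$ and $v\in\bbR^m$, span $\bbR^n$. For small $h$, Problem~\ref{prob:docp} is feasible, and its solutions satisfy
\[ |\bar J_h-\bar J|\le Ch^{\rho^-},\qquad\|U-\bar u\|_h\le Ch^{\rho^-/2}. \]
\end{theorem}

\begin{proof}
By \eqref{eq:cost} and \eqref{eq:control}, it suffices to find a feasible trajectory with $\|w\|_h^2\le Ch^{\rho^-}$. By continuity, there are distinct $\tau_1,\dots,\tau_n\in(0,1)$ and vectors $v_i$ such that the $f_i=\phi'''(\bar x(\tau_i))[v_i,v_i,v_i]$ form a basis. For $\theta\in\bbR^n$ put
\[ \xi=\sum_{i=1}^n\big(\alpha_i\beta_{I,\tau_i}+\alpha_i'\beta_{I+1,\tau_i}\big)v_i,\qquad
(\alpha_i,\alpha_i')=\begin{cases}(\theta_i^{1/3}h^{-1/3},\ 0),&r=0,\\(|\theta_i|^{1/2}h^{-1/4},\ S(\theta_i)h^{-1/2}),&r=1,\\(\theta_i,\ h^{-1/2}),&r=2,\end{cases} \]
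where $S$ is the projection of $\bbR$ onto $[-1,1]$, and the second summand is omitted if $r=0$. Uniformly for bounded $\theta$, we have $\|w\|_h^2\le Ch^{\rho^-}$ and $\sup|a_j|\to0$ for $j<I$. In particular, $|\dot x|\le K$ for small $h$.

We apply \eqref{eq:expand} with $j_0=I$. On the three steps near $\tau_i$, the coefficient $a_I$ is $\alpha_iv_i\beta_I^{(I)}/I!+O(h^{1/2})$. The coefficient $a_{I+1}$ is $\alpha_i'v_i$ on the first of them and zero on the others, and all higher coefficients vanish. Since $G_h$ has integral $h$ over a step, monomials of size $o(h^{-1})$ do not contribute in the limit.

The monomials $a_I^ka_{I+1}^l$ that occur satisfy $kI+l(I+1)\le3I+r$. All of them have size $o(h^{-1})$, except for $a_I^{3-r}a_{I+1}^r$ and, if $r\ge1$, for $a_{I+1}^2$. The limiting contribution of $a_{I+1}^2$ is bounded independently of $\theta$. That of $a_I^{3-r}a_{I+1}^r$ is $\gamma\theta_if_i$ if $r\ne1$, and $\gamma|\theta_i|S(\theta_i)f_i$ if $r=1$. Here $\gamma=\frac12$ for $r\ge1$, while for $r=0$ we have $\gamma=\frac16$ if $I\ge3$ and $\gamma=-1$ if $I=2$. Hence
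\[ D_h(x)\longrightarrow\gamma\sum_i\theta_if_i+\Gamma(\theta) \]
uniformly for bounded $\theta$, where $\Gamma$ is bounded on $\bbR^n$.

Let $\Psi_h(\theta)$ be the coordinates of $D_h(x)$ in the basis $(\gamma f_i)$. For small $h$, the continuous map $\theta\mapsto\theta-\Psi_h(\theta)$ sends a large fixed ball into itself. By Brouwer's theorem, $D_h(x)=0$ for some $\theta$ in this ball.
\end{proof}

\begin{remark}[Genericity]\label{rem:generic}
The hypotheses of both theorems are open conditions on the data. They are also dense. For $\phi_1(x)=\ee^{x_1}f$ with $f\ne0$, the vector $E(\bar x)$ is analytic in the boundary values and is nonzero when $\bar x_1=t$. It is therefore nonzero for almost all boundary values. Since $E$ is linear in $\phi$, adding a small multiple of $\phi_1$ to $\phi$ achieves $E(\bar x)\ne0$. The spanning condition is achieved by perturbing $\phi'''$ at $n$ points of a nonconstant $\bar x$.

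For the rigid body, the uniform rotation $\bar x=\Theta t$ gives
\begin{equation}\label{eq:Ebody}
(\nu+1)!\,E(\bar x)=\ell(\ii\Theta)^\nu(\ee^{\ii\Theta}-1).
\end{equation}
By analyticity, Theorem~\ref{thm:lower} applies to almost all of its maneuvers, for all the methods at once and however small the offset $\ell$ is.
\end{remark}

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix a method of Table~\ref{tab}. The following bounds hold for small $h$.
\begin{enumerate}
\item[(a)] If $d\ge2$, then $ch^{\rho^+}\le\bar J_h-\bar J\le Ch^{\rho^+}$ for the rigid body with $\bar x=\Theta t$, $\pi<\Theta<2\pi$, and for all nearby data.
\item[(b)] If $d\ge3$, then $ch^{\rho^-}\le\bar J_h-\bar J\le Ch^{\rho^-}$ for a nonempty open set of data with $m=n=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The lower bound follows from \eqref{eq:Ebody} and Theorem~\ref{thm:lower}. Let $l=\lfloor(\nu+1)/d\rfloor$, which is $2$ or $3$, and put $f(t)=\partial_t^{\nu+1-ld}\phi^{(l)}(\bar x(t))$. For the uniform rotation, $f(t)$ is a nonzero complex multiple of $\ee^{\ii\Theta t}$. Since $\Theta>\pi$, there are $\tau_1,\tau_2,\tau_3\in(0,1)$ such that $0$ is interior to the triangle with vertices $f(\tau_i)$. This persists for nearby data. For $\theta_i\ge0$ put
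\[ \xi=\sum_{i=1}^3(\theta_i/h)^{1/l}\beta_{d,\tau_i}. \]
Uniformly for bounded $\theta$, we have $\|w\|_h^2\le Ch^{2d-3-2/l}=Ch^{\rho^+}$ and $\sup|a_j|\to0$ for $j<d$. In \eqref{eq:expand} with $j_0=d$, only the constant term and $a_d^l$ contribute in the limit. Therefore
\[ D_h(x)\longrightarrow E(\bar x)+\gamma\sum_i\theta_if(\tau_i), \]
where $\gamma\ne0$; for $d=2$ this uses $2+(-2)^l\ne0$.

The limit is an affine map of $\theta$ onto $\bbR^2$, and it is constant along a direction with positive entries. Hence it has an affine right inverse which takes the unit disc into the positive octant. Brouwer's theorem, applied to the composition, gives a zero of $D_h$ with $\theta$ bounded. Now \eqref{eq:cost} yields the upper bound.

(b) For $a=(a_3,\dots,a_d)$ and $A(\sigma)=\sum_{j=3}^da_j\sigma^j$, define the quadratic polynomial
\[ \calQ_t(a)=[\sigma^{\nu+1}]\big(\phi(\bar x)+\phi'(\bar x)A+\tfrac12\phi''(\bar x)A^2\big),\qquad\bar x=\bar x(t+\sigma). \]
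Consider the following open conditions on the data:
\begin{enumerate}
\item[(W1)] the quadratic part of $\calQ_t$ is positive definite and $\phi'''(\bar x(t))>0$, for all $t\in[0,1]$;
\item[(W2)] $\int_0^1\min_a\calQ_t(a)\dt>0$.
\end{enumerate}

\emph{The conditions can be met.} Let $g$ be a smooth function with $g(t)=\int_2^3(\lambda-t)^{-1}\,\mathrm d\lambda$ near $[0,1]$. Let $A$ be any nonzero polynomial of degree at most $d$. Since $2d\le\nu+1$, expanding the geometric series gives
\begin{equation}\label{eq:loewner}
[\sigma^{\nu+1}]\,g(t+\sigma)A(\sigma)^2=\int_2^3\frac{A(\lambda-t)^2}{(\lambda-t)^{\nu+2}}\,\mathrm d\lambda>0.
\end{equation}
This is the classical positivity of Hankel matrices of Taylor coefficients from the theory of monotone matrix functions \cite{Do74}.

Take $\bar x=t$ and $\phi(x)=\phi_0(x)+M^{1/2-\nu}x^M$, where $\phi_0''=g$ and $M$ is a large integer. The linear and quadratic parts of $\calQ_t$ involve only derivatives of $\phi$ of order at most $\nu-1$. On $[0,1]$, these differ from those of $\phi_0$ by $O(M^{-1/2})$. Hence (W1) holds, and $\calQ_t(0)-\min_a\calQ_t(a)$ is bounded independently of $M$. On the other hand,
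\[ (\nu+1)!\int_0^1\calQ_t(0)\dt=\phi^{(\nu)}(1)-\phi^{(\nu)}(0)\longrightarrow\infty\qquad(M\to\infty), \]
so (W2) holds as well.

\emph{The conditions imply the claim.} The upper bound is Theorem~\ref{thm:upper}. For the lower bound, by \eqref{eq:cost}, it suffices to exclude a sequence of feasible trajectories with $h\to0$ and $\|w\|_h^2=o(h^{\rho^-})$. Along such a sequence, \eqref{eq:aj} gives $\int a_I^2+h\sup a_I^2=o(h^{1/(3-r)})$. Consequently
\begin{equation}\label{eq:small}
\int|a_I|^3\to0,\qquad\int a_I^4\to0\ \text{ if }r\ge1,\qquad\sup|a_I|\to0\ \text{ if }r=2.
\end{equation}
Use \eqref{eq:expand} with $j_0=I$. Let $\hat a$ be $(a_3,\dots,a_d)$ with the entries of index at most $I$ replaced by zero. Since $3(I+1)>\nu+1$, the terms without $a_I$ have degree at most two. They add up to $\calQ_t(\hat a)+o(1)(1+|\hat a|^2)$.

Every other term is $O(|a_I|^k|\hat a|^l)$, with $k\ge1$ and $kI+l(I+1)\le3I+r$. The possibilities are:
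\begin{itemize}
\item $l=0$, and either $k\le3$, or $k=4$ and $r=2$;
\item $l=1$, and either $k=1$, or $k=2$ and $r\ge1$;
\item $l=2$, $k=1$ and $r=2$.
\end{itemize}
In each case, \eqref{eq:small} and the Cauchy--Schwarz inequality bound the contribution to $D_h$ by $o(1)\big(1+\int G_h|\hat a|^2\big)$.

By (W1) and (W2), there are $\delta>0$ and a continuous function $\varrho$ with positive integral such that $\calQ_t(a)\ge\varrho(t)+\delta|a|^2$ for all $t$ and $a$. As $G_h\ge0$,
\[ D_h(x)\ge\int_0^1G_h\varrho\dt+(\delta-o(1))\int_0^1G_h|\hat a|^2\dt-o(1). \]
The right-hand side is positive for small $h$, which contradicts feasibility.
\end{proof}

For methods of degree one, such as the midpoint and trapezoidal rules, the drift survives in the limit as an additional constraint.

\begin{theorem}[The limit problem]\label{thm:limit}
Let $d=1$, consider the rigid body with boundary values such that $E(\bar x)\ne0$, and let $K$ be large enough. Then $\bar J_h$ converges to
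\[ J^*=\min\Big\{\frac12\int_0^1\ddot x^2\dt\ :\ x-\bar x\in H_0^2(0,1),\ \int_0^1\ee^{\ii x}\dot x^{\nu+1}\dt=0\Big\}, \]
and $\bar J<J^*<\infty$. Up to a subsequence, the discrete optimal angles converge in $W^{1,\infty}$ to a solution of this problem.
\end{theorem}

\begin{proof}
The integral in the constraint is a fixed nonzero multiple of $E(x)$. We first show that it can vanish. Take a smooth path with the given boundary values which rests for a while at each of the angles $2\pi j/3$, $j=1,2,3$. Choose $\psi\in C_c^\infty(\bbR)$ with $\int\dot\psi^{\nu+1}\ne0$, and scale it down so that $\gamma=\int\ee^{\ii\psi}\dot\psi^{\nu+1}\ne0$. For large $\lambda_j$, adding $\psi(\lambda_j(t-\tau_j))$ within the $j$-th rest changes the integral by $\gamma\lambda_j^\nu\ee^{2\pi\ii j/3}$. The three roots of unity span the plane and sum to zero, so every value is attained.

The functional $E$ is continuous in $C^1$, so the direct method gives a minimizer $x^*$. Since $E(\bar x)\ne0$, we have $x^*\ne\bar x$. Hence $J^*>\bar J$, and $x^*$ is not constant. We take $K>\max|\dot x^*|$.

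The differential of $E$ at $x^*$ maps $H^2_0$ onto the plane. Otherwise, $x^*$ is a critical point of $\int f(x)\dot x^{\nu+1}\dt$ for some $f(x)=\cos(x-\alpha)$. Multiplying the Euler--Lagrange equation by $\dot x^*$ shows that the integrand is constant, and the constant is zero because $E(x^*)=0$. This is impossible on an interval where $\dot x^*\ne0$. So there is an affine family $x_\theta$, $\theta\in\bbR^2$, with the given boundary values and $x_0=x^*$, such that $\theta\mapsto E(x_\theta)$ is a local diffeomorphism at $0$.

Let $W$ consist of the averages of $\ddot x_\theta$ over the steps, plus the affine correction of size $O(h)$ that makes $w\in\mathcal N_h$. By Lemma~\ref{lem:free}(a), its trajectory tends to $x_\theta$ in $W^{1,\infty}$, and $D_h\to E(x_\theta)$, uniformly for small $\theta$. Brouwer's theorem gives zeros $\theta_h\to0$ of $D_h$. As $\|U-W\|_h\to0$ by \eqref{eq:control}, we obtain $\limsup\bar J_h\le J^*$.

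Conversely, along the discrete solutions $\|W\|_h$ is bounded, by \eqref{eq:cost}, and again $\|U-W\|_h\to0$. Regard $W$ as the step function equal to $W_i^k$ on a subinterval of length $b_ih$ of the $k$-th step. A subsequence converges weakly in $L^2$ to some $u$. By Lemma~\ref{lem:free}(a), the angles converge in $W^{1,\infty}$ to a path $x$ with $\ddot x=u$ and the given boundary values. Then $E(x)=\lim D_h=0$, and $J^*\le\frac12\int u^2\le\liminf\bar J_h$ along the subsequence.
\end{proof}

The lower bound on the control error does not depend on the simple form of the shape dynamics, nor on the cost.

\begin{proposition}\label{prop:general}
In \eqref{eq:L}, replace $\frac12|\dot x|^2$ by $\frac12\dot x^TM(x)\dot x-V(x)$ and the force by $(F_1(x)u,0)$, with smooth coefficients and $M$ positive definite. Let $\bar u$ be any smooth control whose trajectory on $[0,1]$ has $z\equiv0$ and $E(\bar x)\ne0$. For the $s$-stage Gauss spRK method and small $h$, every discrete trajectory with the same initial state, $|\dot x|\le K$ and $z(1)=0$ satisfies
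\[ \|U-\bar u\|_h\ge ch^{\max(s-2,0)}. \]
\end{proposition}

\begin{proof}
As in Lemma~\ref{lem:reduce}, $\dot z$ vanishes at the nodes and $D_h(x)=0$. Thus $Y=(x,p_x)$ is computed by the spRK method for the shape equations $\dot Y=\calF(Y,u)$, which are affine in $u$. For Gauss nodes this is the Gauss collocation method \cite[Chapter VI]{HaLuWa06}. Its stage values $Y_i^k$ are bounded, because $|\dot x|\le K$.

Suppose that $\|U-\bar u\|_h=o(h^{\max(s-2,0)})$ along a sequence with $h\to0$, and put $\epsilon_k=\max_i|U_i^k-\bar u(t_i^k)|$. Let $\tilde Y=(\tilde x,\tilde p)$ be the exact solution with control $\bar u$ which starts from the discrete state $Y_k$ at time $t_k$. It satisfies the collocation equations for $\bar u$ up to $O(h^{s+1})$. Hence both $Y_i^k-\tilde Y(t_i^k)$ and $Y_{k+1}-\tilde Y(t_{k+1})$ are $O(h\epsilon_k+h^{s+1})$. By Gronwall's lemma, the $Y_k$ converge uniformly to the exact trajectory. Therefore $\tilde x^{(j)}-\bar x^{(j)}\to0$ uniformly over the steps, for each $j$.

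The velocity $\dot x(t_i^k)$ is a smooth function of $Y_i^k$ alone. Interpolating $\dot x$ at the nodes thus gives
\[ x^{(j)}-\tilde x^{(j)}=O(h^{2-j}\epsilon_k+h),\qquad1\le j\le s. \]
So $x^{(j)}\to\bar x^{(j)}$ uniformly for $j\le\max(s-1,1)$, and in $L^2$ for $j=s$. If $s\ge2$, then $B_t$ has degree at most two in $x^{(s)}$. In all cases $D_h(x)\to E(\bar x)\ne0$, a contradiction.
\end{proof}

Theorem~\ref{thm:upper} has no such extension to underactuated systems, as the next example shows.

\begin{example}\label{ex:under}
Take \eqref{eq:L} with $x=(x_1,x_2)$ and $\phi(x)=g(x_1)x_2^2$, where $g$ is the function in \eqref{eq:loewner}, and let the control act on $x_2$ only. Prescribe the boundary values of $x_1=t$, and any boundary values for $x_2$ which are not all zero. The continuous problem has a unique solution, with $x_2$ cubic.

For every spRK method of Table~\ref{tab}, Lemmas~\ref{lem:free} and~\ref{lem:reduce} give $x_1=t$ exactly. By \eqref{eq:loewner}, $B_t(x)>0$ on each step where $x_2\not\equiv0$, and $B_t(x)=0$ on the others. Hence $z(1)\ne0$. The discrete problem is infeasible for all these methods, of whatever order, and for every step size.
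\end{example}

\begin{remark}
The lower bounds also limit what can be proved for a free final state, which is the setting of \cite[Theorem 4.1]{CaObTr15}. Replace the final constraint by the final cost $\varepsilon^{-1}|(q,p)-(q^1,p^1)|^2$. The continuous value is at most $\bar J$. For fixed $h$, the discrete value tends to $\bar J_h$ as $\varepsilon\to0$, by compactness, with $\bar J_h=\infty$ in the infeasible case. So if $E(\bar x)\ne0$, no estimate of the cost error of order higher than $\rho^+$ is uniform in $\varepsilon$.
\end{remark}

\section{Divergence of the dual variables}\label{sec:dual}

The commutation of discretization and dualization \cite{ObJuMa11,CaObTr15} is an algebraic property, and a final constraint only alters the transversality conditions. The value $\lambda_N$ of the discrete costate becomes, up to sign, the multiplier of the constraint on $q_N$. The CMP would require it to approximate the final costate of a normal lift of the minimizer, and in particular to remain bounded.

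\begin{theorem}\label{thm:dual}
Consider any method of Table~\ref{tab}, and assume that $E(\bar x)\ne0$. Suppose that a feasible trajectory satisfies the Lagrange multiplier rule for the equality constraints of Problem~\ref{prob:docp}, with cost multiplier $1$. For small $h$, the multiplier $\mu_h$ of the final condition on $y$ satisfies
\[ |\mu_h|\ge ch^{-\min(4,\,\nu-\rho^+)}. \]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce}, the forces $\bar u_h+\tau w$ define a smooth curve of discrete trajectories, which passes through the given one at $\tau=1$. All equality constraints hold along this curve, except for the final condition on $y$. Since $x(1)$ is fixed, the multiplier rule and \eqref{eq:drift} give
\[ J_h^\bullet\le|\mu_h|\,|z(1)^\bullet|\le Ch^\nu|\mu_h|\,|D_h^\bullet|. \]
Theorem~\ref{thm:lower} gives $\|w\|_h^2\ge ch^{\rho^+}$. As $2d-4\le\rho^+<2d$, the estimates \eqref{eq:radial} become
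\[ J_h^\bullet\ge\tfrac14\|w\|_h^2,\qquad h^\nu|D_h^\bullet|\le C(h^{\nu-\rho^+}+h^4)\|w\|_h^2. \]
Dividing by $\|w\|_h^2$ proves the claim.
\end{proof}

\begin{remark}
The exponent $\min(4,\nu-\rho^+)$ equals $2$ when $\nu=2$. It equals $3$ for the Radau spRK methods and the two-stage Radau sG method, and $4$ in all other cases. Raising the number of stages therefore does not restore the CMP, even when Theorem~\ref{thm:upper} guarantees convergence of the controls.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

For floating systems with constant shape inertia and fully actuated shape, we have determined the best and the worst generic order of the optimal control effort under a full final constraint. This covers the spRK and sG methods of degree at least three with Gauss, Radau or Lobatto nodes and bounded discrete velocities. The Gauss spRK methods and the Lobatto methods lose four orders at best, and asymptotically a third of their order at worst. Methods of degree one can converge to a different problem, and the multipliers generically diverge. Hence neither the convergence theorem nor the CMP of \cite{CaObTr15} extends to final constraints without an assumption that deals with abnormal minimizers. When the invariant is known, the remedy is to omit the corresponding constraint (Remark~\ref{rem:drop}).

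Several questions remain. The minimizers studied here are both normal and abnormal, and we have not treated strictly abnormal ones. For variable shape inertia we have proved only the lower bound of Proposition~\ref{prop:general}. Our arguments use the accuracy of the quadrature and the sign of its Peano kernel, so they do not cover the Chebyshev nodes of \cite{CaObTr15}. Finally, we do not know whether a single system can defeat the sG methods of all orders, as Example~\ref{ex:under} does for spRK.

\begin{thebibliography}{99}

\bibitem{CaObTr15}
{\sc C.~M. Campos, S.~Ober-Bl\"obaum, and E.~Tr\'elat}, {\em High order variational integrators in the optimal control of mechanical systems}, Discrete Contin. Dyn. Syst., 35 (2015), pp.~4193--4223. arXiv:1502.00325.

\bibitem{ChJeTr08}
{\sc Y.~Chitour, F.~Jean, and E.~Tr\'elat}, {\em Singular trajectories of control-affine systems}, SIAM J. Control Optim., 47 (2008), pp.~1078--1095.

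\bibitem{DaRa84}
{\sc P.~J. Davis and P.~Rabinowitz}, {\em Methods of numerical integration}, 2nd ed., Academic Press, Orlando, 1984.

\bibitem{Do74}
{\sc W.~F. Donoghue, Jr.}, {\em Monotone matrix functions and analytic continuation}, Springer, New York, 1974.

\bibitem{GrZa18}
{\sc S.~Gros and M.~Zanon}, {\em Numerical optimal control with periodicity constraints in the presence of invariants}, IEEE Trans. Automat. Control, 63 (2018), pp.~2818--2832.

\bibitem{Ha00}
{\sc W.~W. Hager}, {\em Runge--Kutta methods in optimal control and the transformed adjoint system}, Numer. Math., 87 (2000), pp.~247--282.

\bibitem{HaLuWa06}
{\sc E.~Hairer, C.~Lubich, and G.~Wanner}, {\em Geometric numerical integration}, 2nd ed., Springer, Berlin, 2006.

\bibitem{HaDeDi25}
{\sc J.~Harzer, J.~De Schutter, and M.~Diehl}, {\em Integration error regularization in direct optimal control using embedded Runge Kutta methods}. arXiv:2503.12621, 2025.

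\bibitem{MaBuMa98}
{\sc K.~Malanowski, C.~B\"uskens, and H.~Maurer}, {\em Convergence of approximations to nonlinear optimal control problems}, in Mathematical programming with data perturbations, Dekker, New York, 1998, pp.~253--284.

\bibitem{ObJuMa11}
{\sc S.~Ober-Bl\"obaum, O.~Junge, and J.~E. Marsden}, {\em Discrete mechanics and optimal control: an analysis}, ESAIM Control Optim. Calc. Var., 17 (2011), pp.~322--352.

\bibitem{ObVe21}
{\sc S.~Ober-Bl\"obaum and M.~Vermeeren}, {\em Superconvergence of Galerkin variational integrators}. arXiv:2104.12221, 2021.

\bibitem{ShGoAcDj26}
{\sc P.~Sharma, J.~Y.~M. Goh, B.~A\c{c}{\i}kme\c{s}e, and F.~Djeumou}, {\em Transcription-induced failure modes in 6-DOF rocket landing trajectory optimization}. arXiv:2605.08420, 2026.

\end{thebibliography}
\end{document}
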